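# Computational Limits of Minimax Mean-Squared Error Estimation under Block Circulant Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a norm-bounded vector $x$ from $y=(A+\Delta A)x+\Delta y$, where $A$ and the unknown perturbation $\Delta A$ are block circulant (BC) with $N$ blocks and $\Delta y$ is complex Gaussian. Beck, Eldar, and Ben-Tal showed that a semidefinite program (SDP) yields the linear estimator of smallest worst-case mean-squared error (MSE). Its risk is at most $N+178$ times the minimax risk over all estimators. We prove that this order is essentially the best attainable in polynomial time. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to tell whether the linear estimator is optimal up to a factor $1-\varepsilon$ or suboptimal by a factor $N^{1-\varepsilon}$. Assuming a standard pseudorandomness hypothesis, implied by the hardness of factoring Blum integers, we then construct systems on which an unrestricted estimator gains a factor $N^{1-\varepsilon}$, while no polynomial-size circuit gains more than a fraction $\varepsilon$. For polynomial estimators of degree $N^{\varepsilon/6}$ we obtain such systems unconditionally. All the hard systems have a Euclidean norm bound, one uncertain block, blocks of growing size at most $N^\varepsilon$, and a diagonal but nonwhite noise covariance.

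**Key words.** minimax estimation, block circulant structure, robust optimization, hardness of approximation, pseudorandomness

**AMS subject classifications.** 62C20, 68Q17, 90C22

## 1. Introduction

When the matrix of a linear model is known only approximately, it is natural to judge an estimator by its largest MSE over all admissible matrices and signals. Eldar, Ben-Tal, and Nemirovski [9] minimized this quantity over *linear* estimators when the perturbation obeys one norm bound. Repeated observations were treated in [4]. Beck, Eldar, and Ben-Tal [5] solved the problem for the model

$$y=(A+\Delta A)x+\Delta y,\qquad x^*Tx\le L^2,\qquad \Delta A\in\mathcal U_\Delta. \tag{1.1}$$

Here $A=\mathcal C(A_0,\dots,A_{N-1})$ is the BC matrix with first block row $A_0,\dots,A_{N-1}\in\mathbb C^{n\times m}$, and

$$\mathcal U_\Delta=\{\mathcal C(\Delta_0,\dots,\Delta_{N-1}):\ \|\Delta_l\|\le\rho_l,\ 0\le l\le N-1\}.$$

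The weight $T$ and the noise covariance $C$ are positive definite BC matrices. Despite the $N$ separate norm constraints, the best linear estimator is given exactly by an SDP.

This leaves open how much can be gained by giving up linearity. To pose the question we assume throughout that $\Delta y\sim\mathcal{CN}(0,C)$. For an estimator $\hat x$, let $R(\hat x)$ be the supremum of $\mathbb E\|\hat x(y)-x\|^2$ over the pairs $(x,\Delta A)$ in (1.1). Let $R_{\rm lin}$ be the minimum of $R(\hat x)$ over linear estimators, and let $R_*$ be its infimum over all measurable estimators. Thus $R_{\rm lin}$ is the value of the SDP of [5, Theorem 3.2]. (With the normalization (1.1), the coefficient $NL^2$ there should be read as $L^2$.)

For a known matrix, linear estimators are nearly minimax on ellipsoids and many related sets [15, 8, 12]. For an uncertain matrix, Bekri, Juditsky, and Nemirovski [6] design linear and nonlinear estimators by minimizing computable upper bounds on the risk. One might therefore expect the DFT, which makes the linear problem tractable, to lead also to an efficient near-minimax method for (1.1). We show that it does not, under standard complexity assumptions.

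After checking that $R_*\le R_{\rm lin}\le(N+178)R_*$ for every BC system, we prove the following for each fixed $\varepsilon\in(0,1)$.

- It is NP-hard to distinguish $R_*\ge(1-\varepsilon)R_{\rm lin}$ from $R_*\le N^{-1+\varepsilon}R_{\rm lin}$ (Theorem 4.1). Unless P = NP, every polynomial-time method that certifies an upper bound on the risk therefore loses a factor $N^{1-\varepsilon}$ on some systems.
- Under either of two pseudorandomness hypotheses, there are systems with $R_*\le N^{-1+\varepsilon}R_{\rm lin}$ on which every estimator computed by polynomial-size circuits has risk at least $(1-\varepsilon)R_{\rm lin}$ for large $N$ (Theorem 5.1). The time spent designing the circuits is unrestricted.
- Without any hypothesis, there are such systems for polynomial estimators of degree at most $N^{\varepsilon/6}$ (Theorem 5.2).

All three results are proved for systems that we call *simple*, meaning that

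$$T=I,\quad L=1,\quad \rho_0=1,\quad \rho_1=\dots=\rho_{N-1}=0,\quad m,n\le N^\varepsilon,$$

and that $C$ is diagonal with two distinct entries. The limiting value of $R_{\rm lin}$ can be any prescribed rational number in $(0,1)$, so the examples are not confined to the case where the linear estimator is useless. We make no hardness claim for white noise or for blocks of bounded size.

Gaps between efficient and unrestricted estimation are known in other models, such as sparse regression [19], and polynomial estimators are studied as a computational model in [17]. We know of no earlier result of this kind for (1.1). Robust nonsingularity is NP-hard for interval matrices [16], but that source of difficulty is absent here, since the worst case of the optimal linear estimator is computable.

Our proofs borrow several ideas. The reduction adapts the tensor product test of Arora et al. [2]. The use of automata to hide pseudorandom sequences comes from learning theory [13, 7], and the simulation of a branching program by a linear system goes back to Valiant [18]. The main additional task is to control *every* perturbation in a full Frobenius ball, including those unrelated to the intended encoding.

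Section 2 collects some elementary tools. Section 3 compares $R_{\rm lin}$ with $R_*$ and introduces the systems used in all the constructions. NP-hardness is established in section 4, and the two families of examples are given in section 5.

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $s_{\min}$ for the least singular value. For arrays of equal shape, $X\cdot Y$ is the sum of the entrywise products, without conjugation. We write $[d]=\{1,\dots,d\}$ and $\mathrm i=\sqrt{-1}$. The degree of a polynomial estimator refers to the real and imaginary parts of $y$. We fix $\varepsilon\in(0,1)$ and a rational $\beta>0$, and put

$$\sigma^2=\beta/N,\qquad R_\beta=\beta/(1+\beta).$$

Asymptotic notation refers to $N\to\infty$, with constants that may depend on $\beta$ and $\varepsilon$.

## 2. The DFT and three elementary estimates

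Let $\omega=e^{-2\pi\mathrm i/N}$ and $F_j(A)=\sum_l\omega^{lj}A_l$. For a vector $x$ with blocks $x^{(0)},\dots,x^{(N-1)}$, put $x_j=N^{-1/2}\sum_l\omega^{-lj}x^{(l)}$. This change of variables is unitary, and it turns (1.1) into

$$y_j=(F_j(A)+F_j(\Delta A))x_j+\Delta y_j,\qquad \sum_jx_j^*F_j(T)x_j\le L^2,$$

with independent $\Delta y_j\sim\mathcal{CN}(0,F_j(C))$. A BC matrix can be specified by choosing its components $F_j$ freely. We also recall that for $0<\delta\le1$ the unit ball of $\mathbb C^t$ contains a $\delta$-net of at most $(3/\delta)^{2t}$ points.

The first lemma controls the effect of a small change in the mean.

**Lemma 2.1.** *Let $z\sim\mathcal{CN}(0,C)$ and $\delta=\|C^{-1/2}h\|$.*

1. *If $0\le\psi\le4$ is measurable, then $|\mathbb E\psi(z+h)-\mathbb E\psi(z)|\le4\delta$.*
2. *If $P$ is a vector polynomial of degree at most $r$ in the real and imaginary parts, then $\mathbb E\|P(z+h)\|^2\le e^{3\sqrt r\,\delta}\,\mathbb E\|P(z)\|^2$.*

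*Proof.* The relative entropy of the two laws is $\delta^2$, so their total variation distance is at most $\delta$. This gives part 1.

For part 2, pass to real standard Gaussian coordinates, in which the shift has length $\sqrt2\delta$. The normalized Hermite polynomials satisfy $H_l'=\sqrt l\,H_{l-1}$. Hence differentiation in a unit direction has $L^2$ operator norm at most $\sqrt r$ on polynomials of degree at most $r$. Translation is the exponential of the corresponding derivative, so its norm is at most $e^{\sqrt{2r}\,\delta}$. ∎

**Lemma 2.2.** *Let $P\in\mathbb C[t]$ have degree at most $r$ and a coefficient of modulus at least $\mu>0$. If $t$ is uniform on the unit circle and $0<\delta\le1$, then $|P(t)|\ge\mu(\delta/3)^r$ with probability at least $1-r\delta$.*

*Proof.* Write $P(t)=c\prod_l(t-\lambda_l)$, so that $\mu\le|c|\prod_l(1+|\lambda_l|)$. A disc of radius $\delta$ has probability at most $(2/\pi)\arcsin\delta\le\delta$. If $|t-\lambda_l|\ge\delta$, then $1+|\lambda_l|\le2+|t-\lambda_l|\le3|t-\lambda_l|/\delta$. Multiplying these inequalities proves the claim. ∎

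We also need a discrete version of the prior behind Pinsker's bound [15]. For even $p$ and $U\in\{0,1\}^p$, define

$$\phi(U)=\frac1{\sqrt{p+1}}\Big(\sum_{l\le p/2}(-1)^{U(l)}+\mathrm i\sum_{l>p/2}(-1)^{U(l)}\Big).$$

To strings $U_0,\dots,U_{N-1}\in\{0,1\}^p$ we associate the vector

$$a=N^{-1/2}\big(\phi(U_0),\dots,\phi(U_{N-1})\big). \tag{2.1}$$

It always satisfies $\|a\|^2\le p$. Call it *typical* if $\|a\|^2\le1-1/(2p+2)$. Let $\mathcal L(\hat a,a)=\min\{4,\|\hat a-a\|^2\}$.

**Lemma 2.3.** *There is an even $p=p(\beta,\varepsilon)$ with the following properties.*

1. *If the $U_j$ are uniform and $2r$-wise independent, then $a$ is atypical with probability at most $(c_pr/N)^r$, where $c_p=p^2(2p+2)^2$.*
2. *If they are uniform and independent, then every possibly randomized estimator $\hat a$ based on $a+\sigma z$, where $z\sim\mathcal{CN}(0,I)$, satisfies*

$$\mathbb E\|\hat a-a\|^2\ge(1-\tfrac\varepsilon2)R_\beta,\qquad \mathbb E\mathcal L(\hat a,a)\ge(1-\tfrac\varepsilon2)R_\beta-O(1/N).$$

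*Proof.* Put $S=\|a\|^2-p/(p+1)$. Under full independence, Hoeffding's inequality gives $\Pr(|S|>t)\le2e^{-2Nt^2/p^2}$, and therefore $\mathbb ES^{2r}\le2\,r!\,(p^2/2N)^r\le(rp^2/N)^r$. This moment is the same under $2r$-wise independence. Markov's inequality proves part 1.

In part 2, the Bayes risk equals that of estimating $\alpha=\phi(U_0)$ in $\mathcal{CN}(0,\beta)$ noise. If $\varphi$ is the density of this noise, the latter risk is

$$\int_{\mathbb C}\Big(\mathbb E\,|\alpha|^2\varphi(w-\alpha)-\frac{|\mathbb E\,\alpha\varphi(w-\alpha)|^2}{\mathbb E\,\varphi(w-\alpha)}\Big)dw .$$

As $p\to\infty$, $\alpha$ converges in law to $\mathcal{CN}(0,1)$, whose Bayes risk is $R_\beta$. The integrand is nonnegative and converges pointwise, so Fatou's lemma gives the first inequality for large $p$.

Finally, apply that inequality to the projection of $\hat a$ onto the unit ball. Its squared error is at most $\mathcal L(\hat a,a)$ for typical $a$ and at most $(1+\sqrt p)^2$ otherwise. Part 1 with $r=1$ completes the proof. ∎

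From now on $p$ is fixed as in Lemma 2.3.

## 3. Linear and nonlinear risk of BC systems

In section 3.1 we bound $R_{\rm lin}/R_*$ for arbitrary BC systems. This bound serves as the benchmark for the hardness results. In section 3.2 we describe systems for which $R_{\rm lin}$ is essentially fixed, while $R_*$ depends on how many frequencies a single perturbation can make singular.

### 3.1. A general bound

The next lemma is a variant of the integration by parts in the van Trees inequality [11].

**Lemma 3.1.** *Let $z$ be a nondegenerate centered circular Gaussian vector, and let $H,K$ be matrices. Suppose that a bounded measurable $\psi$ satisfies $\mathbb E\|\psi(H\vartheta+z)-K\vartheta\|^2\le R$ whenever $\|\vartheta\|\le1$. Then some matrix $E$ satisfies*

$$\mathbb E\|Ez\|^2\le R,\qquad \|EH-K\|_2\le\pi\sqrt R .$$

*Proof.* It suffices to find a real-linear $E$. Indeed, $y\mapsto-\mathrm iE(\mathrm iy)$ then has the same two properties, and the average of the two maps is complex-linear. We therefore use real coordinates.

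Let $\Sigma$ be the covariance of $z$, and let $\mathcal K=\{E:\mathbb E\|Ez\|^2\le R\}$. The bias $b(\vartheta)=\mathbb E\psi(H\vartheta+z)-K\vartheta$ is smooth. Its Jacobian is $E_\vartheta H-K$, where $E_\vartheta=\mathbb E[\psi(H\vartheta+z)z^T]\Sigma^{-1}$. On the unit ball we have $\|b\|^2\le R$. We also have $E_\vartheta\in\mathcal K$, because $E_\vartheta z$ is the $L^2$ projection of the error onto the linear functions of $z$.

Let $M=\sum_l\mu_lu_lv_l^T$ be a singular value decomposition with $\sum_l\mu_l\le1$. Take $\vartheta=\sum_l\sqrt{\mu_l}\,t_lv_l$, where the $t_l$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Integration by parts and the Cauchy–Schwarz inequality give

$$\mathbb E\,M\cdot(E_\vartheta H-K)=\sum_l\sqrt{\mu_l}\;\mathbb E\,\partial_{t_l}(u_l^Tb)=\pi\sum_l\sqrt{\mu_l}\;\mathbb E\big[\tan(\pi t_l/2)\,u_l^Tb\big]\le\pi\sqrt R,$$

since $\mathbb E\tan^2(\pi t_l/2)=1$. Thus $\min_{E\in\mathcal K}M\cdot(EH-K)\le\pi\sqrt R$ for every $M$ of nuclear norm at most one. The set $\mathcal K$ is compact and convex, so the minimax theorem yields the result. ∎

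**Theorem 3.1.** *Every system (1.1) with Gaussian noise satisfies $R_*\le R_{\rm lin}\le(N+178)R_*$.*

*Proof.* Let $R=R(\hat x)$ for some estimator $\hat x$. After projection onto the signal ellipsoid we may assume that $\hat x$ is bounded. Put $\rho=\sum_l\rho_l$, $S_j=LF_j(T)^{-1/2}$, and $s_j=\|S_j\|_2$. For each $j$, the matrix $F_j(\Delta A)$ ranges over exactly the ball $\|D\|\le\rho$. For $\rho>0$ the value $D$ is attained by $\Delta_l=\omega^{-lj}\rho_lD/\rho$.

Fix $j$ and a unit vector $e$ with $\|S_je\|=s_j$. For $\|(\vartheta_1,\vartheta_2)\|\le1$, consider the admissible signal whose only nonzero component is $x_j=S_j(2e+\vartheta_1)/3$. Since $\|x_j\|\ge s_j/3$, an admissible perturbation gives $F_j(\Delta A)x_j=\rho s_j\vartheta_2/3$. The other frequencies contain only noise, and we average $\hat x_j$ over them. After subtracting the known offsets, Lemma 3.1 applies with

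$$H=\tfrac13\big(F_j(A)S_j,\ \rho s_jI\big),\qquad K=\tfrac13(S_j,\ 0).$$

We obtain a matrix $E_j$ with variance at most $R$ and

$$\big\|\big((E_jF_j(A)-I)S_j,\ \rho s_jE_j\big)\big\|_2\le3\pi\sqrt R .$$

Now use the linear estimator $(E_jy_j)_j$, whose variance is at most $NR$. Any admissible pair can be written as $x_j=S_j\xi_j$ and $F_j(\Delta A)x_j=\rho s_j\xi_j'$, with $\|\xi'_j\|\le\|\xi_j\|$ and $\sum_j\|\xi_j\|^2\le1$. The squared bias is therefore at most $18\pi^2R\le178R$. ∎

### 3.2. Two-sensor systems

Choose integers $k\le m\le N$ and a number $0<\theta\le1/N$, and put $\eta=\theta^3$. For each $j$, choose $B_j\in\mathbb C^{k\times k}$ with $\|B_j\|\le1$ and $V_j\in\mathbb C^{m\times k}$ with orthonormal columns. Let $b_j$ be the first column of $V_j$, and set

$$\Pi_j=I-V_jV_j^*,\qquad \Lambda=\operatorname{diag}(1,N,\dots,N),\qquad H_j=V_j\Lambda V_j^*+\eta^{-1}\Pi_j .$$

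The associated *two-sensor system* has $n=k+m$, $T=I$, $L=1$, $\rho_0=1$, all other radii zero, and

$$F_j(A)=\begin{pmatrix}B_jV_j^*\\ \eta^{-1}H_j\end{pmatrix},\qquad F_j(C)=\begin{pmatrix}\eta^2I_k&0\\0&\eta^{-2}\sigma^2I_m\end{pmatrix}.$$

Split $\Delta_0$ into its first $k$ rows $D$ and its remaining rows $D'$. After the second part of $y_j$ is multiplied by $\eta$, the data are

$$u_j=(B_jV_j^*+D)x_j+\eta z_j,\qquad v_j=H_jx_j+\eta D'x_j+\sigma z_j', \tag{3.1}$$

where $z_j,z_j'$ are independent standard complex Gaussian vectors. The first sensor has little noise but is badly calibrated. The second is well calibrated but noisy in the direction $b_j$. A linear estimator has essentially no use for the first sensor.

**Lemma 3.2.** *Every two-sensor system satisfies $R_\beta\le R_{\rm lin}\le R_\beta+O(1/N)$.*

*Proof.* Let $c=1/(1+\beta)$. The estimator $\hat x_j=cH_j^{-1}v_j$ has bias of norm at most $1-c+\eta$ and variance at most $c^2\beta(1+m/N^2)$. This gives the upper bound.

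By [5, Theorem 3.1], the optimal linear estimator is BC, so it has the form $\hat x_j=E_j'u_j+E_j''v_j$. Put $c_j=b_j^*E_j''b_j$ and choose $j$ with the smallest $|c_j|$. The total variance is at least $\beta|c_j|^2$. Take $x_j=b_j$, all other components zero, $D=-B_jV_j^*$, and $D'=0$. The squared bias is then at least $|1-c_j|^2$, and $\beta|c_j|^2+|1-c_j|^2\ge R_\beta$. ∎

Call the system *$q$-regular* if, for every $D\in\mathbb C^{k\times m}$ with $\|D\|\le1$, at most $q$ indices $j$ satisfy $s_{\min}(B_j+DV_j)<\theta$. For such a system an exhaustive search makes good use of the first sensor.

**Lemma 3.3.** *A $q$-regular system satisfies $R_*=O\big(k(m+q)\log(1/\theta)/N\big)$.*

*Proof.* We first build a list of candidates and then select one of them. The final estimate will lie in the unit ball. By Lemma 2.1 we may therefore assume that $D'=0$, at a cost of $4\eta/\sigma=O(N^{-2})$.

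Put $\xi_j=V_j^*x_j$. From the data we compute

$$\tilde x_j=\eta\Pi_jv_j=\Pi_jx_j+\eta\sigma\Pi_jz_j',\qquad \tilde\xi_j=\Lambda^{-1}V_j^*v_j=\xi_j+g_j .$$

The Gaussian vector $g=(g_j)_j$ has covariance at most $\sigma^2I$ and is independent of $(u,\tilde x)$.

Take a $\theta^2$-net of the unit ball of $\mathbb C^{k\times m}$. For each net point $\bar D$, let $J$ be its set of at most $q$ exceptional indices. List all vectors $\xi'$ such that $(\xi_j')_{j\in J}$ belongs to a fixed $\theta$-net of the unit ball of $\mathbb C^{k|J|}$ and

$$\xi_j'=(B_j+\bar DV_j)^{-1}(u_j-\bar D\tilde x_j),\qquad j\notin J .$$

The list is independent of $g$ and has $K\le(3/\theta^2)^{2k(m+q)}$ members. For a net point $\bar D$ nearest to the true $D$,

$$u_j-\bar D\tilde x_j-(B_j+\bar DV_j)\xi_j=(D-\bar D)x_j+\eta z_j-\eta\sigma\bar D\Pi_jz_j' .$$

The expected sum of the squared norms of these vectors is at most $\theta^4+\eta^2(Nk+\beta)=O(\theta^4)$. Hence the member $\xi^\circ$ of the list nearest to $\xi$ satisfies $\mathbb E\|\xi^\circ-\xi\|^2=O(\theta^2)$.

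Let $\hat\xi$ be the member nearest to $\tilde\xi$. Let $Z$ be the largest value of $|e^*g|$ over the unit vectors $e$ pointing from $\xi^\circ$ to other members, with $Z=0$ if there are none. Then

$$\|\hat\xi-\xi\|^2-\|\xi^\circ-\xi\|^2\le2\operatorname{Re}\,g^*(\hat\xi-\xi^\circ)\le2Z\big(\|\hat\xi-\xi\|+\|\xi^\circ-\xi\|\big),$$

so $\|\hat\xi-\xi\|\le\|\xi^\circ-\xi\|+2Z$. Conditionally on the list, $\Pr(Z^2>t)\le Ke^{-t/\sigma^2}$, which gives $\mathbb EZ^2\le\sigma^2(1+\log K)$.

Finally, $\mathbb E\sum_j\|\tilde x_j-\Pi_jx_j\|^2\le\eta^2\beta m$. The projection of $(V_j\hat\xi_j+\tilde x_j)_j$ onto the unit ball thus has the required risk. ∎

Regularity can be obtained by a random choice.

**Lemma 3.4.** *Suppose that the pairs $(B_j,V_j)$ are independent and that $\Pr(s_{\min}(B_j+DV_j)<2\theta)\le1/N$ for all $j$ and every fixed $D$ with $\|D\|\le1$. Then, with probability at least $3/4$, the system is $q$-regular with $q=2km\log(3/\theta)+4$.*

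*Proof.* For fixed $D$, let $X$ count the indices with $s_{\min}<2\theta$. Then $\mathbb Ee^X\le(1+(e-1)/N)^N\le e^2$, so $\Pr(X>q)\le e^{2-q}$. A union bound over a $\theta$-net gives failure probability at most $e^{-2}$. Moving $D$ by at most $\theta$ changes each least singular value by at most $\theta$. ∎

We turn to lower bounds. Fix vectors $u_j^0\in\mathbb C^k$. Call $a\in\mathbb C^N$ *hidden* if $\|a\|^2\le1-N^{-6}$ and there are a matrix $D$ with $\|D\|\le1$ and vectors $\xi_j=(a_j,\xi_j^-)\in\mathbb C\times\mathbb C^{k-1}$ such that

$$(B_j+DV_j)\xi_j=u_j^0\quad\text{for all }j,\qquad \sum_j\|\xi_j^-\|^2\le N^{-6}. \tag{3.2}$$

The first sensor then has the same output distribution for all hidden vectors.

An estimator $\hat x$ induces a randomized *denoiser*. Given $\tilde a=a+\sigma z$, it draws fresh noise, forms

$$u_j=u_j^0+\eta z_j,\qquad v_j=\tilde a_jb_j+\sigma(I-b_jb_j^*)z_j', \tag{3.3}$$

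applies $\hat x$ to these data, and returns $\hat a_j=b_j^*\hat x_j$.

**Lemma 3.5.** *For every hidden $a$, the denoiser satisfies $\mathbb E\mathcal L(\hat a,a)\le R(\hat x)+O(1/N)$. If $\hat x$ is a polynomial of degree at most $N$, then also $\mathbb E\|\hat a-a\|^2\le(1+O(1/N))R(\hat x)$.*

*Proof.* The signal $x_j=V_j\xi_j$ is admissible, and $b_j^*x_j=a_j$. Consequently $\sum_j|b_j^*\hat x_j-a_j|^2\le\|\hat x-x\|^2$. With the matrix $D$ of (3.2) and $D'=0$, the data (3.1) and (3.3) have the same covariance. Their means differ only in $v$, by a vector of norm at most $N\cdot N^{-3}$. Apply Lemma 2.1 with $\delta\le N^{-2}/\sigma=O(N^{-3/2})$. ∎

## 4. NP-hardness of the minimax risk

We reduce from positive one-in-three satisfiability, which is NP-complete [10, problem LO4]. An instance is a list of three-element subsets of $[d]$. It is satisfiable if some $\chi\in\{0,1\}^d$ has exactly one 1 in each subset. Section 4.1 encodes an instance in a $2\times2$ determinant, and section 4.2 evaluates that determinant at $N$ points.

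### 4.1. Encoding by a determinant

For a matrix $X=(X_{il})_{0\le i,l\le d}$, consider the equations

$$X_{00}=1,\qquad X_{0i}-X_{ii}=0,\quad X_{i0}-X_{ii}=0\quad(i\in[d]),\qquad \sum_{i\in S}X_{ii}=1\quad(S\text{ in the list}).$$

Write them as $W_e\cdot X=c_e$, $1\le e\le h$. A satisfying assignment, extended by $\chi_0=1$, gives the solution $X=\chi\chi^T$.

Conversely, suppose that a complex matrix $X$ of rank at most one satisfies every equation to within $1/100$. From $X_{00}X_{ii}=X_{0i}X_{i0}$ we get

$$|X_{ii}|\,|X_{ii}-1|\le0.03|X_{ii}|+10^{-4}.$$

Each $X_{ii}$ is therefore within $0.1$ of 0 or 1, and rounding gives a satisfying assignment.

Put $k=2$, $m=2(d+1)+(d+1)^2$, $M=m+h$, and $N=M^{\lceil3/\varepsilon\rceil}$. We may assume that $M$ is large. Let $t\in\mathbb C$, $\zeta,\zeta'\in\mathbb C^{d+1}$, and $\lambda\in\mathbb C^h$ have entries of modulus one. Define $Q=\zeta\zeta'^T+\sum_e\lambda_eW_e$ and

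$$\tilde V=\begin{pmatrix}t\zeta&0\\0&\zeta'\\ \operatorname{vec}Q&0\end{pmatrix},\qquad \tilde B=\begin{pmatrix}0&N^{-1}t\\-N^{-5}c\cdot\lambda&0\end{pmatrix}.$$

The columns of $\tilde V$ are orthogonal, and their norms satisfy $1\le\nu_2\le\nu_1\le N$. With $\Omega=\operatorname{diag}(\nu_1,\nu_2)$, the pair

$$B=\tilde B\Omega^{-1},\qquad V=\tilde V\Omega^{-1} \tag{4.1}$$

meets the requirements of section 3.2.

Write the two rows of $D$ as $(f,f',\operatorname{vec}\Phi)$ and $(g,g',\operatorname{vec}\Gamma)$. Then

$$\tilde B+D\tilde V=\begin{pmatrix}t\,f\cdot\zeta+\Phi\cdot Q&N^{-1}t+f'\cdot\zeta'\\ t\,g\cdot\zeta+\Gamma\cdot Q-N^{-5}c\cdot\lambda&g'\cdot\zeta'\end{pmatrix}.$$

Its determinant is $P=P_0+tP_1+t^2P_2$, where

$$\begin{aligned}
P_0&=(\Phi\cdot Q)(g'\cdot\zeta')-(f'\cdot\zeta')(\Gamma\cdot Q-N^{-5}c\cdot\lambda),\\
P_1&=\sum_{i,l}\big(f_ig_l'-g_if_l'-N^{-1}\Gamma_{il}\big)\zeta_i\zeta_l'-\sum_e\big(N^{-1}\Gamma\cdot W_e-N^{-6}c_e\big)\lambda_e,\\
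P_2&=-N^{-1}g\cdot\zeta .
\end{aligned}$$

For $\|D\|\le1$ we have $\|B+DV\|_2\le2$, and hence

$$s_{\min}(B+DV)\ge|P|/(2N^2). \tag{4.2}$$

**Lemma 4.1.**

1. *If the instance is satisfiable, there is a single $D$ with $\|D\|\le1$ such that, for every choice of $(t,\zeta,\zeta',\lambda)$, the kernel of $B+DV$ contains a vector $(1,\gamma)$ with $|\gamma|\le N^{-3}$.*
2. *If it is unsatisfiable, then for every $D$ with $\|D\|\le1$ some coefficient of $P_1$ or $P_2$ has modulus greater than $N^{-8}$.*

*Proof.* For part 1, take $f=N^{-5}\chi$, $g'=N^{-1}\chi$, $\Gamma=N^{-5}\chi\chi^T$, and all other entries zero. Then $\|D\|^2\le m/N^2\le1$ and

$$\tilde B+D\tilde V=\begin{pmatrix}t\\ \chi\cdot\zeta'\end{pmatrix}\begin{pmatrix}N^{-5}\chi\cdot\zeta&N^{-1}\end{pmatrix}.$$

We can thus take $\gamma=-N^{-4}(\chi\cdot\zeta)\nu_2/\nu_1$.

For part 2, suppose that all these coefficients have modulus at most $N^{-8}$. From $P_2$ we get $|g_i|\le N^{-7}$. From $P_1$ we then get

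$$|f_ig_l'-N^{-1}\Gamma_{il}|\le2N^{-7},\qquad |N^{-1}\Gamma\cdot W_e-N^{-6}c_e|\le N^{-8}.$$

Each $W_e$ has at most three nonzero entries, all equal to $\pm1$. The matrix $X=N^6fg'^T$, of rank at most one, therefore satisfies every equation to within $7/N\le1/100$. So the instance is satisfiable. ∎

### 4.2. The hardness theorem

It remains to choose one point $(t,\zeta,\zeta',\lambda)$ for each frequency. A deterministic choice gives NP-hardness. A random choice shows that exponentially large or small data are not needed.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$. For simple BC systems with Gaussian noise and data in $\mathbb Q[\mathrm i]$, it is NP-hard to distinguish between*

$$\text{(a)}\ \ R_*\ge(1-\varepsilon)R_{\rm lin}\qquad\text{and}\qquad\text{(b)}\ \ R_*\le N^{-1+\varepsilon}R_{\rm lin}.$$

*Under randomized reductions, this remains true when the entries of $A$, $C$, and $C^{-1}$ are bounded by a fixed polynomial in $N$.*

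*Proof.* We use two-sensor systems whose pairs $(B_j,V_j)$ have the form (4.1). They are simple, and $R_{\rm lin}=R_\beta+o(1)$ by Lemma 3.2. We treat satisfiable instances first, then unsatisfiable instances under each choice of points, and finally the rounding of the data.

*Satisfiable instances.* Take $u_j^0=0$. By part 1 of Lemma 4.1, every $a$ with $\|a\|^2\le1-N^{-6}$ is hidden, whatever points are chosen. For large $N$ this includes all typical vectors (2.1). Lemmas 2.3 and 3.5 give $R(\hat x)\ge(1-\varepsilon/2)R_\beta-O(1/N)$ for every estimator. Hence (a) holds.

*Unsatisfiable instances, deterministic points.* Substitute

$$\zeta_i=\tau^i,\qquad \zeta_l'=\tau^{(d+1)l},\qquad \lambda_e=\tau^{(d+1)^2+e},\qquad t=\tau^{2M},$$

and use $\tau=\omega^j$ at frequency $j$. As polynomials in $\tau$, $P_0$ has degree less than $2M$, while $P_1$ and $P_2$ have degree less than $M$. Distinct monomials of $P_1$, and likewise of $P_2$, become distinct powers of $\tau$. By Lemma 4.1, for every admissible $D$ the polynomial $P(\tau)$ has degree at most $q=5M$ and a coefficient of modulus greater than $N^{-8}$.

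Distinct $N$th roots of unity are at least $4/N$ apart. If $|P(\omega^j)|\le N^{-q-8}$ held at $q+1$ indices, Lagrange interpolation would bound every coefficient by

$$(q+1)\,2^q(N/4)^qN^{-q-8}\le N^{-8},$$

a contradiction. By (4.2), the system with $\theta=N^{-q-11}$ is $q$-regular. Lemma 3.3 gives $R_*=O(M^2\log N/N)=o(N^{-1+\varepsilon})$, so (b) holds.

*Unsatisfiable instances, random points.* Choose all variables independently and uniformly on the unit circle, afresh at each frequency. Fix $D$. The large coefficient from Lemma 4.1 belongs to a monomial $t\zeta_i\zeta_l'$, $t\lambda_e$, or $t^2\zeta_i$ of $P$. The formulas for $P_1$ and $P_2$ show that fixing all variables outside this monomial leaves its coefficient unchanged.

What remains is a polynomial in at most three variables, of degree at most two in each. Apply Lemma 2.2 to these variables in turn, with $\delta=1/(6N)$. With probability at least $1-1/N$,

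$$|P|\ge N^{-8}(18N)^{-6}\ge N^{-17}.$$

By (4.2), Lemma 3.4 applies with $\theta=N^{-20}$. With probability at least $3/4$, Lemma 3.3 then gives $R_*=O(M\log^2N/N)$, which implies (b). Here $\eta=N^{-60}$, so the data are polynomially bounded.

*Rounding.* The matrix $C$ is already rational. Compute rational approximations of the blocks of $A$ that change each $F_j(A)$ by at most $\eta^2$. This takes polynomial time because $\log(1/\eta)=O(M\log N)$. In the random construction it uses only $O(\log N)$ bits of each random angle.

For large $N$ we have $C\succeq\eta^2I$, so rounding shifts every admissible mean by $\delta\le\eta$ in the sense of Lemma 2.1. In computing $R_*$ we may restrict attention to estimators with values in the unit ball. Thus $R_*$ changes by at most $4\eta$, and $R_{\rm lin}$ changes by a factor of at most $e^{3\eta}$. The estimates above still imply (a) and (b), respectively. ∎

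**Corollary 4.1.** *Unless* P = NP*, there is no $\varepsilon\in(0,1)$ for which a polynomial-time algorithm computes a number in $[R_*,N^{1-\varepsilon}R_*]$ for every BC system.*

*Proof.* Use the reduction with $\varepsilon/2$. The output would be at least $R_\beta/2-o(1)$ in case (a), and $O(N^{-\varepsilon/2})$ in case (b). ∎

By Theorem 3.1, the SDP value lies in $[R_*,(N+178)R_*]$. The exponent in the corollary is therefore sharp.

## 5. Examples in which the linear estimator cannot be improved efficiently

Theorem 4.1 concerns the value of the risk. It does not exclude a fast estimator that performs well without a certificate, and we now address that possibility. The idea is to store the transition table of an automaton in the unknown block $\Delta_0$.

### 5.1. Automata as perturbations

An *automaton of width $w$* for words in $[d]^\ell$ consists of maps $\pi_l:[w]\times[d]\to[w]$, $l\in[\ell]$, and an output map $o:[w]\to\mathbb C$. On a word $I$ it visits the states $s_1=1$ and $s_{l+1}=\pi_l(s_l,I(l))$, and it outputs $o(s_{\ell+1})$.

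**Lemma 5.1.** *Let $I_0,\dots,I_{N-1}\in[d]^\ell$, and suppose that $m=\ell wd+1\le N$ and $N\ge6$. There are a two-sensor system with $k=\ell w+1$ and $\theta=N^{-8k}$, and vectors $u_j^0$, such that the following hold.*

1. $R_*=O(m^5\log^2N/N)$.
2. *If some automaton of width $w$ outputs $a_j$ on $I_j$ for all $j$, and $\|a\|^2\le1-N^{-6}$, then $a$ is hidden.*

*Proof.* Label the standard basis of $\mathbb C^k$ by $e_0$ and $e_{l,s}$, and that of $\mathbb C^m$ by $e_0$ and $e_{l,s,i}$, where $l\in[\ell]$, $s\in[w]$, and $i\in[d]$. In both spaces $e_0$ comes first. Define

$$V_je_0=e_0,\qquad V_je_{l,s}=e_{l,s,I_j(l)},\qquad B_j=N^{-5}t_jI_k,$$

with $t_j$ independent and uniform on the unit circle.

For fixed $D$, the determinant of $B_j+DV_j$ is a polynomial in $t_j$ of degree $k$ with leading coefficient $N^{-5k}$. Apply Lemma 2.2 with $\delta=N^{-2}$. With probability at least $1-1/N$,

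$$s_{\min}(B_j+DV_j)\ge2^{1-k}|\det(B_j+DV_j)|\ge2\cdot6^{-k}N^{-7k}\ge2\theta .$$

By Lemma 3.4 we can fix the $t_j$ so that the system is $q$-regular with $q=O(k^2m\log N)$. Lemma 3.3 proves part 1.

For part 2, set the output to zero at final states not reached by any $I_j$, so that $|o|\le1$. Define $De_0=0$ and

$$De_{l,s,i}=-N^{-5}e_{l+1,\pi_l(s,i)}\quad(l<\ell),\qquad De_{\ell,s,i}=-N^{-1}o(\pi_\ell(s,i))\,e_0 .$$

Then $\|D\|^2\le m/N^2\le1$. If $s_1,\dots,s_{\ell+1}$ is the run on $I_j$, put

$$\xi_j=a_je_0+N^{-4}\sum_{l=1}^{\ell}t_j^{\ell+1-l}e_{l,s_l}.$$

The terms of $(B_j+DV_j)\xi_j$ cancel in pairs, except for

$$u_j^0:=N^{-9}t_j^{\ell+1}e_{1,1},$$

which does not depend on the automaton. Moreover, $\sum_j\|\xi_j^-\|^2=\ell N^{-7}\le N^{-6}$. Thus (3.2) holds. ∎

### 5.2. Estimators computed by small circuits

Consider a sequence of systems with $N\to\infty$. We call an estimator *efficient* if it is computed by Boolean circuits of size polynomial in $N$. The circuits read $y$, rounded and clipped to a fixed-point format with polynomially many bits, and return a vector in such a format. They may use random bits and may depend on the system in any way.

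A sequence of random objects indexed by $\kappa$ is *pseudorandom* if every family of circuits of size polynomial in $\kappa$ distinguishes it from uniform with advantage $o(1)$. Functions are accessed as oracles. Either of the following hypotheses will suffice.

**(H1)** There are an integer $c$ and pseudorandom functions $\{0,1\}^\kappa\to\{0,1\}$, each realization of which has an AND/OR/NOT circuit of fan-in at most two and depth at most $c\log_2\kappa$.

**(H2)** For every integer $\nu\ge2$ there are a constant $\ell_0$ and maps $\{0,1\}^\kappa\to\{0,1\}^{\kappa^\nu}$ whose output on a uniform seed is pseudorandom and each of whose output bits depends on at most $\ell_0$ seed bits.

Naor and Reingold [14] showed that (H1) holds if factoring Blum integers, or the decisional Diffie–Hellman problem, is hard on average for polynomial-size circuits. Versions of (H2) are discussed in [7].

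**Theorem 5.1.** *Assume (H1) or (H2), and fix $\varepsilon\in(0,1)$ and a rational $\beta>0$. There is a sequence of simple BC systems with Gaussian noise and $N\to\infty$ such that*

$$R_{\rm lin}\to R_\beta,\qquad R_*\le N^{-1+\varepsilon}R_{\rm lin},$$

*while every efficient estimator satisfies $R(\hat x)\ge(1-\varepsilon)R_{\rm lin}$ for all large $N$ in the sequence. Under (H2), the entries of $A$, $C$, and $C^{-1}$ are polynomially bounded in $N$.*

*Proof.* We first express the pseudorandom bits as outputs of an automaton, then build the systems, and finally turn an estimator into a distinguisher.

We claim that there is a constant $c'$ with the following property. For every $\nu\ge2$ and all large $\kappa$, there are $\kappa^\nu$ fixed words in $[d]^\ell$ and a random automaton of width $w$, with $\ell wd\le\kappa^{c'}$, whose outputs on these words form a pseudorandom bit string.

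Under (H1), we use Barrington's theorem [3]: a circuit of depth $t$ is simulated by a branching program of width 5 and length at most $4^t$ that reads one input bit per step. Choose $\kappa^\nu$ distinct inputs, and let each word consist of $\kappa^{2c}$ copies of one of them. The automaton performs one step of the program per copy.

Under (H2), the word for an output bit lists $\ell_0$ seed positions and then names one of the $2^{2^{\ell_0}}$ Boolean functions of those bits. The seed is built into the transitions. The automaton records the listed bits and applies the named function, which requires only constant length and width. This proves the claim.

Put $N=\kappa^{\nu-1}$. Concatenate $pN$ of the words in groups of $p$ to obtain $I_0,\dots,I_{N-1}$. An automaton of width $2^pw$ can record the $p$ output bits $U_j$ on $I_j$ and return $a_j=N^{-1/2}\phi(U_j)$. Apply Lemma 5.1 to these words and this width. Since $m=O(\kappa^{c'})$, a sufficiently large fixed $\nu$ gives $m\le N^{\varepsilon/6}$. The assertions about $R_{\rm lin}$ and $R_*$ follow from Lemmas 3.2 and 5.1 for large $N$. Under (H2), $k$ is constant, so $\eta^{-1}=N^{24k}$ is polynomial in $N$.

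Let $\hat x$ be efficient. Given $pN$ bits, form $a$ by (2.1), add noise, run the denoiser (3.3), and accept with probability $\mathcal L(\hat a,a)/4$. A polynomial-size randomized circuit performs this test with error $o(1)$ in its acceptance probability. Indeed, the simulated $y$ is an affine function of $a$ and of Gaussian variables, with coefficients of size at most $2^{\operatorname{poly}(N)}$. Each real coordinate has standard deviation at least $\eta/\sqrt2\ge2^{-\operatorname{poly}(N)}$. Polynomially many working bits therefore reproduce the rounded $y$ with probability $1-o(1)$. The random bits of the test can be fixed without reducing its advantage.

For uniform input bits, Lemma 2.3 gives $\mathbb E\mathcal L\ge(1-\varepsilon/2)R_\beta-o(1)$. By pseudorandomness the same holds for the bits produced by the random automaton. Typicality is also efficiently testable, so the pseudorandom $a$ is typical, and hence hidden, with probability $1-o(1)$. Lemma 3.5 now gives

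$$R(\hat x)\ge(1-\varepsilon/2)R_\beta-o(1),$$

which proves the theorem. ∎

### 5.3. Polynomial estimators

For polynomial estimators, limited independence can replace pseudorandomness. We obtain it from linearly independent binary vectors, as in [1].

**Theorem 5.2.** *Fix $\varepsilon\in(0,1)$ and a rational $\beta>0$. For every large $N$ there is a simple BC system with Gaussian noise such that $R_{\rm lin}=R_\beta+O(1/N)$ and $R_*\le N^{-1+\varepsilon}R_{\rm lin}$, while every polynomial estimator of degree at most $N^{\varepsilon/6}$ satisfies $R(\hat x)\ge(1-\varepsilon)R_{\rm lin}$.*

*Proof.* Let $r=\lfloor N^{\varepsilon/6}\rfloor$ and $\ell=\lceil2r\log_2N\rceil$. Choose $I_0,\dots,I_{N-1}\in\mathbb F_2^\ell$ such that any $2r$ of them are linearly independent. A greedy choice works, since at most $N^{2r-1}<2^\ell$ vectors are excluded at each step. Apply Lemma 5.1 with $d=2$ and $w=2^p$. Then $m=O(r\log N)$, and the claims about $R_{\rm lin}$ and $R_*$ follow.

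Let $W$ be a uniform $p\times\ell$ matrix over $\mathbb F_2$, put $U_j=WI_j$, and define $a$ by (2.1). The $U_j$ are uniform and $2r$-wise independent. By storing partial sums, an automaton of width $2^p$ computes any given real multiple of $a$. Hence $a$ is hidden when it is typical, and $\lambda a$ is always hidden for real $|\lambda|\le1/(2\sqrt p)$.

Let $\hat x$ have degree at most $r$, and let $\Psi(a)$ be the MSE of its denoiser at $a$. This is a nonnegative polynomial of degree at most $2r$ in the real and imaginary parts of $a$. Its expectation is therefore the same as for independent $U_j$, and Lemma 2.3 gives

$$\mathbb E\Psi(a)\ge(1-\varepsilon/2)R_\beta .$$

By Lemma 3.5, $\Psi\le R':=(1+O(1/N))R(\hat x)$ at hidden vectors. To handle an atypical $a$, consider the polynomial $\lambda\mapsto\Psi(\lambda a)$, which is bounded by $R'$ for $|\lambda|\le1/(2\sqrt p)$. The extremal growth property of the Chebyshev polynomials gives $\Psi(a)\le(4\sqrt p)^{2r}R'$. By part 1 of Lemma 2.3,

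$$\mathbb E\Psi(a)\le R'\big(1+(16p\,c_p\,r/N)^r\big)=(1+o(1))R(\hat x).$$

Comparing the two bounds completes the proof. ∎

## References

[1] N. Alon, L. Babai, and A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, J. Algorithms, 7 (1986), pp. 567–583.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[3] D. A. Barrington, *Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹*, J. Comput. System Sci., 38 (1989), pp. 150–164.

[4] A. Beck, A. Ben-Tal, and Y. C. Eldar, *Robust mean-squared error estimation of multiple signals in linear systems affected by model and noise uncertainties*, Math. Program., 107 (2006), pp. 155–187.

[5] A. Beck, Y. C. Eldar, and A. Ben-Tal, *Mean-squared error estimation for linear systems with block circulant uncertainty*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 712–730.

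[6] Y. Bekri, A. Juditsky, and A. Nemirovski, *On robust recovery of signals from indirect observations*, arXiv:2309.06563, 2023.

[7] A. Daniely and G. Vardi, *From local pseudorandom generators to hardness of learning*, in Proc. COLT, 2021; arXiv:2101.08303.

[8] D. L. Donoho, R. C. Liu, and B. MacGibbon, *Minimax risk over hyperrectangles, and implications*, Ann. Statist., 18 (1990), pp. 1416–1437.

[9] Y. C. Eldar, A. Ben-Tal, and A. Nemirovski, *Robust mean-squared error estimation in the presence of model uncertainties*, IEEE Trans. Signal Process., 53 (2005), pp. 168–181.

[10] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[11] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: A Bayesian Cramér–Rao bound*, Bernoulli, 1 (1995), pp. 59–79.

[12] A. Juditsky and A. Nemirovski, *Near-optimality of linear recovery from indirect observations*, Math. Stat. Learn., 1 (2018), pp. 171–225.

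[13] M. Kearns and L. Valiant, *Cryptographic limitations on learning Boolean formulae and finite automata*, J. ACM, 41 (1994), pp. 67–95.

[14] M. Naor and O. Reingold, *Number-theoretic constructions of efficient pseudo-random functions*, J. ACM, 51 (2004), pp. 231–262.

[15] M. S. Pinsker, *Optimal filtering of square-integrable signals in Gaussian noise*, Probl. Inf. Transm., 16 (1980), pp. 120–133.

[16] S. Poljak and J. Rohn, *Checking robust nonsingularity is NP-hard*, Math. Control Signals Systems, 6 (1993), pp. 1–9.

[17] T. Schramm and A. S. Wein, *Computational barriers to estimation from low-degree polynomials*, Ann. Statist., 50 (2022), pp. 1833–1858.

[18] L. G. Valiant, *Completeness classes in algebra*, in Proc. 11th ACM STOC, 1979, pp. 249–261.

[19] Y. Zhang, M. J. Wainwright, and M. I. Jordan, *Lower bounds on the performance of polynomial-time algorithms for sparse linear regression*, in Proc. COLT, 2014; arXiv:1402.1918.
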